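# HARP: The Logarithmic Price of Unknown Hardware in Quorum-Based Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak devices can contribute to training by computing only part of a gradient. To resist Byzantine faults, the server then updates a coordinate only when a quorum of $v\ge2$ of its $q$ workers has reported it. The ARGO algorithm gives all workers the same ordering of the coordinates. In the worst case, it updates $N=q-v+1$ times fewer coordinates than a server that knows every worker's budget.

We determine how much of this loss is avoidable when any set of coordinates can be assigned to a worker. If budgets are unknown but independent of the server's random choices, the optimal loss factor is $(1-1/v)\ln N+O((\ln\ln N)^2)$. Our algorithm HARP attains it. If an adversary sets the budgets after seeing the orderings, and $(\ln q)^2\le v\le q-\sqrt q$, then workers that are $\Theta((\ln q/\ln\ln q)^2)$ times faster are necessary and sufficient to match the informed server on up to a sixteenth of the model. Finally, with stateless workers and $f$ faults that may move between rounds, we exhibit quadratic losses on which ignorance of the budgets costs every learning algorithm a factor $\Omega(\ln(q/f))$ in rounds.

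*Keywords:* Distributed learning, Hardware heterogeneity, Byzantine resilience, Competitive analysis, Lower bounds

## 1. Introduction

Personal devices hold much of the data on which models are trained, but few of them can differentiate a large model before a round's deadline. A natural remedy is to let each device work on part of the model. Since devices may also be faulty or hostile, the server should trust a partial derivative only when several devices have reported it.

The ARGO algorithm of Boubouh, Boussetta, Guerraoui and Maurer [1], like its predecessor HgO [2], meets both needs with one mechanism. The server sends a common ordering of the $d$ coordinates to $q$ workers. Each worker processes the prefix it can afford, and the server updates the coordinates reported at least $v$ times. The convergence rates in [1, 2] are proportional to the expected size of this block.

With a common ordering, the block size is the $v$-th largest budget. Thousands of slower devices add nothing to it. A server that knew the budgets could spread their work over many coordinates, but a phone's spare capacity changes from round to round. If work is spread too thinly and few devices respond, no coordinate reaches its quorum. How large a block can the server secure without knowing the budgets?

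We answer this question with matching upper and lower bounds. Write $N=q-v+1$.

- **Budgets independent of the server's coins.** ARGO loses a factor of exactly $N$ against an informed server. The best possible factor is $(1-1/v+o(1))\ln N$, uniformly in $v$. It is attained by HARP (*Harmonic Random Prefixes*), in which each worker still processes a prefix of a list (Theorem 1).
- **Budgets chosen after the lists are seen.** The factor $N$ cannot be improved, so we ask how much faster the workers must be to match informed blocks of size up to $d/16$. For $(\ln q)^2\le v\le q-\sqrt q$, the answer is $\Theta((\ln q/\ln\ln q)^2)$ (Theorem 2).
- **Learning.** For smooth losses and estimates with bounded mean-square error, the larger block gives a proportionally better rate (Theorem 3). With stateless workers and $f$ mobile faults, a loss of order $\ln(q/f)$ is unavoidable even for algorithms that use no quorum rule (Corollary 1).

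## 2. Related Work

Research on Byzantine learning mostly concerns how to aggregate reports [3, 4], or how to replicate work within fixed groups [5]. Sub-model methods adapt the workload through nested masks [6], whose bias is studied in [7]. Neither line asks which workers should share a coordinate when their budgets are unknown.

Other works optimize task orders for stragglers. Mohammadi Amiri and Gündüz [8] collect distinct results under random delays, which corresponds to a quorum of one. Ramamoorthy, Meng and Girimaji [9] find, for a class of assignments, worst-case optimal orders for obtaining one copy of every data chunk. They note that they have no optimal construction for several copies. Malewicz, Russell and Shvartsman [10] minimize the overlap between disconnected workers. In our problem, too little overlap is as harmful as too much.

The closest works are [1, 2], whose model we adopt. To our knowledge, the factor $N$ of their common ordering is the best previous guarantee for this problem. Independent uniform orderings and fixed groups have no bounded guarantee, since $v$ active workers may have nothing in common. The hardware requirement in [1, Corollary 1] comes from a sufficient condition for ARGO to converge, so it does not constrain other algorithms.

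Several of our tools are borrowed:

- Dividing effort among scales is familiar from radio broadcast [11], and hard distributions with tail $1/x$ from online search [12].
- Lemma 1 uses McNaughton's wrap-around rule [13].
- Lemma 4 uses the conditioning argument of priority sampling [14].
- Theorem 2 adapts the scale-by-scale disperser arguments used for depth-two superconcentrators [15] and encoding circuits [16]. The function $(\ln q/\ln\ln q)^2$ also arises in [16].
- Comparing algorithms through extra speed is due to [17].

## 3. Preliminaries

A trusted server contacts $q$ workers in each round. The model has $d$ coordinates, and $2\le v\le q$. Workers do not communicate with one another. We assume that any subset of the coordinates can be assigned to a worker.

### 3.1. Budgets and schedules

The *budget* $b_i\in\{0,1,2,\dots\}$ is the number of coordinates that worker $i$ can process in the round. In [1] it is determined by the computation rate, the deadline and the mini-batch size. An absent worker has budget zero. We call $b=(b_1,\dots,b_q)$ the *profile*.

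**Definition 1.** A *schedule* is a possibly random family of sets $C_i(t)\subseteq[d]$ with $|C_i(t)|\le t$. Its *block* on profile $b$ is
$$\mathcal B(b)=\{j: j\in C_i(b_i)\text{ for at least }v\text{ workers }i\}.$$
The schedule is *nested* if each $C_i(t)$ consists of the first $\min(t,d)$ entries of an ordering assigned to worker $i$.

Our lower bounds hold for all schedules. Our upper bounds use nested ones, so workers need not know their own budgets in advance.

### 3.2. The informed benchmark

Let $\mathrm{opt}(b)$ be the largest block size achievable when $b$ is known.

**Definition 2.** A schedule has *ratio* $R$ if $\mathbb E|\mathcal B(b)|\ge\mathrm{opt}(b)/R$ for every fixed $b$. Let $R(q,v)$ be the infimum of the ratios achievable for every $d$.

**Lemma 1.** *We have*
$$\mathrm{opt}(b)=\max\Big\{m\in\{0,\dots,d\}:\ \sum_i\min(b_i,m)\ge vm\Big\}.$$
*A common ordering has ratio $N$. If $d\ge N$, neither a random common ordering nor any deterministic schedule has a smaller ratio.*

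An adversary that sees the lists before choosing $b$ effectively faces a deterministic schedule. Lemma 1 rules out a better ratio in that case, so we measure extra speed instead.

**Definition 3.** A deterministic schedule has *speed-up* $s\in\mathbb N$ if
$$|\mathcal B(sb)|\ge\min\{\mathrm{opt}(b),\lfloor d/16\rfloor\}\quad\text{for every }b.$$
Let $S(q,v)$ be the least speed-up achievable for every $d$.

The cap below $d$ is there because an adversary can activate only workers that miss one particular coordinate.

### 3.3. Assumptions

The following assumptions are used only in Section 5.3.

**Assumption 1** (Smoothness). The loss $\mathcal L$ has an $L$-Lipschitz gradient and a finite infimum $\mathcal L^*$.

**Assumption 2** (Budgets and faults). Given the past, the profile of round $k$ is independent of that round's random choices. After observing the round, an adversary may replace or delete the reports of any $f$ workers. These workers may change between rounds, as in the mobile model of [18].

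**Assumption 3** (Estimation error). Given the past, the profile and the schedule, each worker's estimate of $\partial_j\mathcal L(w_k)$, before corruption, has mean-square error at most $\sigma_j^2$. We write $U=\sum_j\sigma_j^2$.

The error $\sigma_j^2$ includes sampling noise, data heterogeneity and any masking error. Unlike the bounds in [1], it may not grow with the gradient, and it is conditional on the mask.

## 4. Harmonic Random Prefixes

### 4.1. Overview of the protocol

A worker with budget $t$ cannot tell whether the achievable block has size near $t$, near $Nt$, or somewhere between. HARP gives equal effort to each of these scales. It also reserves a short common prefix, on which strong workers reliably complete the quorums started by weak ones.

For parameters $1\le\kappa\le\Gamma$, define
$$p(z)=\begin{cases}1&0<z\le\kappa,\\ 1/z&\kappa<z\le\Gamma,\\ 0&\Gamma<z\le\infty,\end{cases}\qquad I=\int_0^\infty p=\kappa+\ln(\Gamma/\kappa).$$

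**Algorithm 1** (HARP, round $k$).

1. Draw $\xi,\xi'$ independently and uniformly from $(0,1]$. Set $\eta=\min\{1,\kappa/(I\xi)\}$.
2. For $t\ge1$, set
$$P_t(1)=p\Big(\frac{I\xi}{t}\Big),\qquad P_t(j)=p\Big(\frac{I(j-1+\xi')}{(1-\eta)t}\Big)\quad(2\le j\le d).$$
3. Independently for each worker, draw an ordering in which each $j$ is among the first $t$ entries with probability at least $P_t(j)$, for all $t$.
4. Relabel the coordinates by one uniform permutation, shared by all workers. Send each worker $w_k$ and its ordering.
5. At the deadline, let $\mathrm{AG}_j$ be the median of the reports on $j$ if there are at least $v-f$ of them, and zero otherwise.
6. Set $w_{k+1}=w_k-\gamma\,\mathrm{AG}$.

The threshold in step 5 ensures that every coordinate of $\mathcal B(b)$ is updated, even if $f$ workers withhold their reports.

### 4.2. Time complexity

Workers compute no more partial derivatives than in ARGO, and there is no additional exchange of messages. Step 3 decomposes one doubly stochastic $d\times d$ matrix into permutations. This takes polynomial time and can be done before the round begins.

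## 5. Theoretical Guarantees

We give proof sketches here. Complete proofs are in the supplementary material.

### 5.1. Overview of the main result

**Theorem.** *As $N\to\infty$, uniformly in $v\ge2$,*
$$R(q,v)=\Big(1-\frac1v\Big)\ln N+O\big((\ln\ln N)^2\big).$$
*As $q\to\infty$, uniformly in $(\ln q)^2\le v\le q-\sqrt q$,*
$$S(q,v)=\Theta\Big(\Big(\frac{\ln q}{\ln\ln q}\Big)^2\Big).$$

### 5.2. Block-size analysis

All our lower bounds use one observation. When the number of active workers has a tail of order $1/x$, no pattern of overlaps is efficient on average.

**Lemma 2.** *Fix $n$ sets of size at most $t$, and an integer $h\ge2$. Let $a\le n$ be a random integer with $\Pr(a\ge x)\le A/(x-1)$ for all integers $x\ge2$. Choose $a$ of the sets uniformly at random. The expected number of elements lying in at least $h$ chosen sets is at most $At/(h-1)$.*

*Proof.* (Sketch) An element lying in $c$ sets is covered $h$ times with probability at most $Ac/((h-1)n)$. This bound is linear in $c$. ∎

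For $2\le r\le v$ and $t$ a multiple of $r$, define a distribution $\mathcal P_{r,t}$ on profiles. Give $v-r$ fixed workers budget $d$. Among the other $n=N+r-1$ workers, give budget $t$ to a uniform subset of size $a$, and zero to the rest. Here $a\in\{r,\dots,n\}$ satisfies
$$\Pr(a\ge x)=\frac{r-1}{x-1}\qquad(r\le x\le n).$$
Then $\mathbb Ea=r\rho_r$, where
$$\rho_r=1+\Big(1-\frac1r\Big)\sum_{x=r}^{n-1}\frac1x\ \ge\ 1+\Big(1-\frac1r\Big)\ln\frac{N+r-1}{r}.$$

For the upper bound, fix $b$. Let $F(x)$ be the probability that independent Bernoulli variables with means $p(x/b_i)$ sum to at least $v$.

**Lemma 3.** *Step 3 of HARP is feasible, and*
$$\mathbb E|\mathcal B(b)|\ge\frac{1-\bar\eta}{I}\int_0^{Id}F(x)\,dx,\qquad\bar\eta=\frac\kappa I\Big(1+\ln\frac I\kappa\Big).$$

*Proof.* (Sketch) The probabilities $P_t(j)$ sum to at most $t$, which permits Birkhoff–von Neumann rounding. The random shifts turn the sum over coordinates into an integral. ∎

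**Lemma 4.** *Let $m=\mathrm{opt}(b)\ge1$ and $\Lambda=\ln N$.*

*(a) If $\kappa=1$ and $\Gamma=N$, then $\int_0^mF\ge5m/18$.*

*(b) If $\Lambda\ge7$, $\kappa=14\ln(4\Lambda)$ and $\Gamma=N\Lambda^2$, then*
$$\int_0^{\Lambda m}F\ge\Big(1-\frac5\Lambda\Big)\frac{vm}{v-1}.$$

*Proof.* (Sketch) Strong workers reduce the quorum that the others must supply. For (b), the remaining integral is a truncated mean of a priority-sampling threshold. ∎

**Theorem 1** (Randomized schedules). *For all $2\le v\le q$,*
$$\max_{2\le r\le v}\rho_r\le R(q,v)\le9(1+\ln N).$$
*The lower bound holds for each $d\ge q$. As $N\to\infty$, uniformly in $v$, both $R(q,v)$ and the worst-case ratio of HARP with the parameters of Lemma 4(b) equal $(1-1/v)\ln N+O((\ln\ln N)^2)$.*

*Proof.* (Sketch) Under $\mathcal P_{r,t}$, every schedule has expected block size at most $t$, whereas $\mathbb E\,\mathrm{opt}\ge t\rho_r$. Lemmas 3 and 4 give the upper bounds. ∎

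**Theorem 2** (Adversarial budgets). *There are absolute constants $c,C>0$ such that, for $N\ge16$ and $\Lambda=\ln N$,*
$$c\min\Big\{\Lambda\sqrt{\frac v{\ln\Lambda}},\ \Big(\frac\Lambda{\ln\Lambda}\Big)^2\Big\}\le S(q,v)\le C\Big(\frac{\ln q}{\ln\ln q}\Big)^2.$$
*If Definition 3 is restricted to profiles whose nonzero budgets are at least $\ln q$, the least speed-up lies between $\Lambda/2$ and $C\ln q$.*

*Proof.* (Sketch) Activate $v-1$ strong workers and some weak ones. For large $v$, the weak workers must reach many distinct coordinates favored by the strong ones. Doing so for every choice of weak workers costs each list about $\Lambda/\ln\Lambda$ entries at each of about $\Lambda/\ln\Lambda$ scales. A probabilistic construction matches this cost. ∎

### 5.3. Interplay between convergence, hardware and Byzantine resilience

**Block size vs convergence.** The block guarantee yields rates of the same form as those in [1].

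**Theorem 3.** *Suppose that Assumptions 1–3 hold, $v\ge3f+1$ and $\gamma\le1/L$. Suppose that in each round the expectation of $\mathrm{opt}(b)$ given the past is at least $\bar m>0$. Run steps 4–6 of Algorithm 1 with a schedule of ratio $R$, and put*
$$\beta=\frac{\bar m}R,\qquad\Delta=\frac{2(v-f)}{v-3f}.$$
*Then*
$$\min_{k\le K}\mathbb E\|\nabla\mathcal L(w_k)\|^2\le\frac{2d(\mathcal L(w_1)-\mathcal L^*)}{K\beta\gamma}+\frac{d\Delta U}\beta.$$
*If $\mathcal L$ is also $\mu$-strongly convex, then*
$$\mathbb E\mathcal L(w_{K+1})-\mathcal L^*\le\Big(1-\frac{\beta\mu\gamma}d\Big)^K(\mathcal L(w_1)-\mathcal L^*)+\frac{d\Delta U}{2\beta\mu}.$$
*A server that knows each profile obtains these bounds with $R=1$.*

*Proof.* (Sketch) Bound the median's error uniformly over the adversary's choices, and apply the descent inequality. ∎

**Unknown hardware vs Byzantine resilience.** A server could try to avoid the logarithmic loss by keeping old reports or abandoning quorums. Under mobile faults, this fails.

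Consider any algorithm in which the server sends instructions based on the whole history, but not on the current profile. Worker $i$ evaluates at most $b_i$ exact partial derivatives, adaptively and at arbitrary points, and returns any message. Workers keep no state between rounds.

**Corollary 1.** *Let $f\ge1$ and $3f+1\le v\le\min(4f+1,q)$. Let $t$ be a multiple of $v$, let $d\ge qt/v$, and draw profiles independently from $\mathcal P_{v,t}$. Put $\bar m=\mathbb E\,\mathrm{opt}(b)$. Consider the losses*
$$\mathcal L(w)=\tfrac12\|w-w^*\|^2,\qquad w^*\in\{\pm e_1,\dots,\pm e_d\}.$$
*Any such algorithm that guarantees $\mathbb E\mathcal L(\hat w)\le\mathcal L(0)/2$ on all these losses under Assumption 2 needs*
$$K\ge\frac d{8\bar m}\Big(1+\Big(1-\frac1v\Big)\ln\frac qv\Big)$$
*rounds, even if it knows $\mathcal P_{v,t}$. An informed server needs $O(d/\bar m)$ rounds, and the schedules of Theorem 1 need $O((d/\bar m)\ln q)$.*

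*Proof.* (Sketch) The adversary can conceal the nonzero coordinate of $w^*$ until $f+1$ workers evaluate it in one round. Lemma 2 limits how often this happens. ∎

Thus, for $f\le q^{1-\varepsilon}$ with $\varepsilon>0$ fixed, no algorithm can improve the order of the logarithmic factor in Theorem 3's strongly convex rate.

## 6. Worked Example

Take $q=80$, as in the experiments of [1], and $v=21$, so that $N=60$. Suppose that 20 workers have budget $60t$, the other 60 have budget $t$, and $d\ge60t$. ARGO updates $t$ coordinates, whereas an informed server updates $60t$. Theorem 1 with $r=4$ gives $3.15<R(80,21)<46$.

The explicit upper constant is not optimized, and the proved gain is largest in big networks. For $N=10^4$, HARP with the parameters of Lemma 4(a) has ratio below 92, against $10^4$ for the common ordering. These figures concern block size. We ran no training experiments, and reports beyond the quorum may reduce noise in ways that block size does not capture.

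## 7. Conclusion

We determined how far ARGO's block size can be improved without knowledge of the hardware. Randomization reduces the loss from $N$ to asymptotically $(1-1/v)\ln N$, and no further. Against budgets chosen after the lists are seen, the necessary speed-up is $\Theta((\ln q/\ln\ln q)^2)$ for $(\ln q)^2\le v\le q-\sqrt q$.

Three questions remain open. (1) What is $S(q,v)$ outside that range? (2) Can the schedule of Theorem 2 be constructed explicitly? (3) What changes when masks must respect the layers of a deep network?

# Supplementary Material: Proofs of the Theoretical Results

### S.1. Proof of Lemma 1

Worker $i$ contributes at most $\min(b_i,m)$ reports to a block of size $m$, so the condition is necessary. Conversely, write the sequence $1,\dots,m$ a total of $v$ times. Cut it into consecutive pieces of lengths at most $\min(b_i,m)$. Each piece has distinct entries, so each coordinate goes to $v$ distinct workers.

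Since $\min(b_i,m)/m$ is nonincreasing in $m$, the condition holds for every $m\le\mathrm{opt}(b)$. This gives a fact that we use repeatedly.

> **(★)** Let $m\le\mathrm{opt}(b)$ and $1\le r\le v$. After any $v-r$ workers are set aside, the remaining $N-1+r\le rN$ workers have total budget at least $rm$.

Set aside the $v-1$ largest budgets. By (★), the $v$-th largest is at least $\mathrm{opt}(b)/N$, so a common ordering has ratio $N$.

Now give $v-1$ workers budget $N$ and the others budget 1. Then $\mathrm{opt}(b)=N$, while a common ordering yields one coordinate.

In a deterministic schedule of finite ratio, any $v$ workers with budget 1 must share a coordinate, even if all others are absent. Since $v\ge2$, all the sets $C_i(1)$ are the same singleton. On the preceding profile, the block is contained in that singleton. ∎

### S.2. Proof of Lemma 2

Order the sets uniformly at random, independently of $a$, and choose the first $a$. Consider an element lying in $c\ge h$ sets. Let $X$ be the position of the $h$-th of these sets. The element is covered $h$ times with probability $\Pr(a\ge X)\le A\,\mathbb E[1/(X-1)]$. Moreover,
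$$\mathbb E\frac1{X-1}=\sum_x\frac{\binom{x-1}{h-1}\binom{n-x}{c-h}}{(x-1)\binom nc}=\frac{\sum_x\binom{x-2}{h-2}\binom{n-x}{c-h}}{(h-1)\binom nc}=\frac{\binom{n-1}{c-1}}{(h-1)\binom nc}=\frac c{(h-1)n}.$$
The values of $c$ sum to at most $nt$ over all elements. ∎

### S.3. Proof of Lemma 3

*Feasibility.* Each $P_t(j)$ is nondecreasing in $t$. Since $p(z)\le\min(1,\kappa/z)$, we have $P_t(1)\le\eta t$. Since $p$ is nonincreasing with integral $I$,
$$\sum_{j\ge2}P_t(j)\le\sum_{x\ge1}p\Big(\frac{Ix}{(1-\eta)t}\Big)\le(1-\eta)t.$$
Hence $\sum_jP_t(j)\le t$.

Put $P_0=0$. Starting from zero, lay down consecutive intervals of length $P_t(j)-P_{t-1}(j)$ labelled $j$, in order of increasing $t\le d$. Those with index at most $t$ lie in $[0,t]$. Finish with intervals of length $1-P_d(j)$ labelled $j$.

Let $Q_{xj}$ be the length labelled $j$ inside $[x-1,x]$. The matrix $Q$ is doubly stochastic, so by the Birkhoff–von Neumann theorem it is the mean of a random permutation matrix. Under that permutation, $j$ is among the first $t$ entries with probability $\sum_{x\le t}Q_{xj}\ge P_t(j)$. For $t>d$, every coordinate is covered.

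*Block size.* Let $Z_i$ be independent with $\Pr(Z_i\ge z)=p(z)$. Let $T$ be the $v$-th largest of the $b_iZ_i$, so that $F(x)=\Pr(T\ge x)$. Put $T'=\min(T/I,d)$.

The orderings are independent given $\xi,\xi'$. Before relabelling, averaging over $\xi$ therefore gives
$$\Pr(1\in\mathcal B)\ge\int_0^1F(Ix)\,dx=\mathbb E\min(T',1).$$
For fixed $\xi$, averaging over $\xi'$ gives
$$\sum_{j\ge2}\Pr(j\in\mathcal B\mid\xi)\ge\int_1^dF\Big(\frac{Ix}{1-\eta}\Big)dx\ge\mathbb E\big((1-\eta)T'-1\big)_+\ge\mathbb E(T'-1)_+-\eta\,\mathbb ET'.$$
Adding the two bounds yields $\mathbb E|\mathcal B|\ge(1-\mathbb E\eta)\mathbb ET'$. Finally, $\mathbb E\eta=\bar\eta$ and $\mathbb ET'=I^{-1}\int_0^{Id}F$. ∎

### S.4. Proof of Lemma 4

**(a)** Fix $0<x\le m/3$. Workers with $b_i\ge x$ contribute one with certainty. If there are at least $v$ of them, then $F(x)=1$. Otherwise, say there are $v-r$.

By (★), the others have total budget at least $rm$. Those with $b_i<x/N$ account for at most $rx$ of it. Each remaining worker contributes with probability $b_i/x$. Their sum $X$ thus has mean $ry$ for some $y\ge(m-x)/x\ge2$, and variance at most $ry$.

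For $y\ge2$ we have $r(y-1)+1\ge y\sqrt r$. Cantelli's inequality gives
$$\Pr(X\le r-1)\le\frac{ry}{ry+(ry-r+1)^2}\le\frac1{1+y}\le\frac xm.$$
Integrating $F(x)\ge1-x/m$ over $(0,m/3]$ gives $5m/18$.

**(b)** Put $\theta=1/(2\ln(4\Lambda))$ and $m'=(1-1/\Lambda)m$. Call a worker *strong* if $b_i\ge\theta m$. Since $\kappa\theta=7$, strong workers contribute with certainty for $x\le7m$. If there are at least $v$ of them, the integral is at least $7m$ and we are done. Otherwise, say there are $v-r$.

Discard the workers with $b_i<m/(N\Lambda)$. By (★), the remaining non-strong workers have total budget at least $rm'$. Scale their budgets down to weights $y_i>0$ with $\sum y_i=rm'$. Each weight is below $\theta m$, so there are more than $r$ of them.

Give these workers priorities $y_i/u_i$, where the $u_i$ are independent and uniform on $(0,1]$. Let $Y$ be the $r$-th largest priority. For $x\le\Lambda m$ we have $x/b_i\le\Gamma$, so
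$$p(x/b_i)\ge\min(1,y_i/x)=\Pr(y_i/u_i\ge x).$$
Consequently,
$$F(x)\ge\Pr(Y\ge x)\quad\text{for }x\le7m,\text{ and for all }x\le\Lambda m\text{ if }r=v.\tag{1}$$

*Case $r=1$.* Here $\Pr(Y\ge x)\ge1-e^{-m'/x}\ge m'/(m'+x)$. The integral up to $7m'$ is at least $m'\ln8>2m'\ge vm'/(v-1)$, which suffices.

*Case $r\ge2$.* Let $Y_i$ be the $(r-1)$-th largest priority among workers other than $i$. It is independent of $u_i$, and $Y_i\ge Y$. Worker $i$ is among the top $r-1$ exactly when $y_i/u_i>Y_i$, and in that case $Y=Y_i$. Therefore
$$(r-1)\mathbb EY=\sum_i\mathbb E\big[Y_i\min(1,y_i/Y_i)\big]=\sum_i\mathbb E\min(y_i,Y_i)\ge rm'\Pr(Y\ge\theta m).$$

The number $X$ of priorities that are at least $\theta m$ has mean $rm'/(\theta m)\ge r\ln(4\Lambda)$. Hence
$$\Pr(X<r)\le2^r\,\mathbb E2^{-X}\le2^re^{-\mathbb EX/2}\le\Lambda^{-r/2}\le1/\Lambda.$$
It follows that
$$\mathbb EY\ge m'\Big(\frac r{r-1}-\frac2\Lambda\Big).\tag{2}$$

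A union bound over $r$-subsets gives $\Pr(Y\ge x)\le(rm'/x)^r/r!$. Also $r^{r+1}/r!\le4^{r-1}$, by induction using $(1+1/r)^{r+1}\le4$. Thus, for $A>0$,
$$\int_{Am'}^\infty\Pr(Y\ge x)\,dx\le\frac{m'(4/A)^{r-1}}{r(r-1)}.\tag{3}$$

If $r<v$, take $A=4$. By (1)–(3), the integral of $F$ is at least
$$m'\Big(1+\frac1r-\frac2\Lambda\Big)\ge m'\Big(\frac v{v-1}-\frac2\Lambda\Big).$$
If $r=v$, take $A=\Lambda$. The right side of (3) is at most $2m'/\Lambda$, so the integral is at least $m'(v/(v-1)-4/\Lambda)$. Both bounds are at least $(1-5/\Lambda)vm/(v-1)$. ∎

### S.5. Proof of Theorem 1

*Lower bound.* Draw $b$ from $\mathcal P_{r,t}$, with $d\ge nt/r$. Every coordinate of the block is covered by at least $r$ of the workers outside the fixed group. Condition on the schedule and apply Lemma 2 with $h=r$ and $A=r-1$. This gives $\mathbb E|\mathcal B(b)|\le t$.

On the other hand, $m=at/r$ lies between $t$ and $d$, and
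$$\sum_i\min(b_i,m)=(v-r)m+at=vm.$$
Thus $\mathbb E\,\mathrm{opt}(b)\ge t\rho_r$, and the ratio is at least $\rho_r$. Taking $t=r$ shows that $d\ge q$ suffices.

For large $\Lambda=\ln N$, choose $r=\min(v,\lceil\Lambda\rceil)$. Then
$$\rho_r\ge1+(1-1/r)\Lambda-\ln r\ge(1-1/v)\Lambda-\ln\lceil\Lambda\rceil.$$

*Explicit upper bound.* If $N\le20$, the common ordering has ratio $N\le9(1+\ln N)$. Otherwise use Lemma 4(a), for which $I=1+\ln N\ge4$ and $\bar\eta=(1+\ln I)/I\le3/5$. Lemma 3 gives
$$\mathbb E|\mathcal B|\ge\frac2{5I}\cdot\frac{5m}{18}=\frac m{9I}.$$

*Sharp upper bound.* With the parameters of Lemma 4(b), we have $\Lambda\le I=\Lambda+O(\ln\Lambda)$ and $\bar\eta=O((\ln\Lambda)^2/\Lambda)$. Since $\Lambda m\le Id$, Lemma 3 bounds the ratio by
$$\frac{(1-1/v)I}{(1-\bar\eta)(1-5/\Lambda)}=(1-1/v)\Lambda+O((\ln\Lambda)^2).\qquad∎$$

### S.6. Proof of Theorem 2: lower bounds

Consider a deterministic schedule with speed-up $s$.

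*A first bound.* Let $t$ be even and $d\ge8qt$. Under $\mathcal P_{2,t}$, Definition 3 requires $|\mathcal B(sb)|\ge at/2$. Lemma 2 gives $\mathbb E|\mathcal B(sb)|\le st$. Hence
$$s\ge\rho_2\ge\Lambda/2.\tag{4}$$
Taking $t\ge\ln q$ proves the lower bound for the restricted profiles.

For unrestricted profiles, let $d\ge16q$, so that (4) holds. Set
$$y=\lceil12s/v\rceil,\qquad G=3^y,\qquad Z=32sG,\qquad M=128s^2.$$
We will show that
$$32s\ln Z\,\ln(M+1)>\Lambda^2.\tag{5}$$
This implies the theorem. If $s>\Lambda^2$ there is nothing to prove. Otherwise (5) gives $s\ln\Lambda\,(\ln\Lambda+s/v)=\Omega(\Lambda^2)$, so either $s=\Omega((\Lambda/\ln\Lambda)^2)$ or $s^2=\Omega(v\Lambda^2/\ln\Lambda)$.

Suppose that (5) fails.

*Step 1: what the weak workers must achieve.* Fix $v-1$ workers and call them strong. Call the other $N$ weak. For each power of two $x$, let $E_x$ be the set of coordinates lying in at least $v/2$ of the strong workers' sets $C_i(sx)$. Then $|E_x|\le2sx$. Renumber the coordinates by listing $E_1,E_2,E_4,\dots$ in turn, so that $E_x\subseteq[4sx]$.

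Let $\mathcal A$ be a set of $a\ge1$ weak workers, and let $x\in[a,2a)$ be a power of two. Give the strong workers budget $x$, the members of $\mathcal A$ budget 1, and all others zero. Then $\mathrm{opt}(b)\ge a$, so $|\mathcal B(sb)|\ge a$.

Every coordinate of this block is covered by a member of $\mathcal A$. If it is outside $E_x$, it is covered by at least $h=\lfloor v/2\rfloor+1$ members. Let $H(\mathcal A)$ count the coordinates covered by at least $h$ members. Then
$$a\le\Big|[8sa]\cap\bigcup_{i\in\mathcal A}C_i(s)\Big|+H(\mathcal A).\tag{6}$$

*Step 2: a poorly served scale.* By (4) and the failure of (5), $\ln Z\le\Lambda/16$. Let $J=\lfloor\Lambda/(4\ln Z)\rfloor$. Then $J\ge\Lambda/(8\ln Z)$ and $Z^{J+1}\le\sqrt N$.

The windows $(Z^\ell,Z^{\ell+1}]$, for $1\le\ell\le J$, are disjoint. One of them therefore contains, on average, at most $s/J$ elements of a weak worker's set $C_i(s)$. Fix that $\ell$. At least $N/2$ weak workers have at most $D=\lfloor2s/J\rfloor$ elements in this window.

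Classify these workers by the set of residues modulo $M$ of their elements in the window. There are at most $(M+1)^D$ classes, and
$$D\ln(M+1)\le\frac{16s\ln Z\,\ln(M+1)}\Lambda\le\frac\Lambda2.$$
Some class $V$ thus has at least $\sqrt N/2$ workers.

Put $a_0=4Z^\ell$. Then $8sGa_0=Z^{\ell+1}\le\sqrt N$, so $Ga_0\le|V|$. Take any $\mathcal A\subseteq V$ with $a_0<a\le Ga_0$. Each coordinate counted in the first term of (6) is either at most $Z^\ell$, or lies in the window in one of at most $D$ residue classes. That term is therefore at most
$$Z^\ell+D\Big(\frac{8sa}M+1\Big)\le\frac a4+\frac a8+2s\le\frac a2,$$
where we used $D\le2s$ and $a>4Z\ge16s$. By (6), $H(\mathcal A)\ge a/2$ for every such $\mathcal A$.

*Step 3: averaging.* Draw $a\in\{a_0+1,\dots,Ga_0\}$ with $\Pr(a\ge x)=a_0/(x-1)$ on this range. Draw $\mathcal A$ uniformly among the $a$-subsets of $V$. Then $\mathbb Ea\ge a_0\ln G\ge a_0y$. Since $h-1\ge v/3$, Lemma 2 gives
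$$\mathbb EH(\mathcal A)\le\frac{3a_0s}v\le\frac{a_0y}4\le\frac{\mathbb Ea}4.$$
This contradicts Step 2 and proves (5). ∎

### S.7. Proof of Theorem 2: upper bounds

Suppose that all nonzero budgets are at least an integer $t_0\ge1$. Fix an integer $g\ge16$.

*Construction.* For every power $M$ of $g$ with $M\le d$, create an *ordinary pool* $[M]$. Also create a *last pool* $[d]$. Assign them the respective rates
$$D_0=\Big\lceil8\max\Big\{g^2,\frac{\ln(2q)}{t_0\ln g}\Big\}\Big\rceil,\qquad D_1=\Big\lceil8\max\Big\{g^2,\frac{\ln(2q)}{t_0\ln16}\Big\}\Big\rceil.$$
Each worker receives an independent uniform ordering of each pool. Let $A_i(t)$ be the union of:

- the first $D_1t$ entries of its last pool;
- the first $D_0t$ entries of each ordinary pool with $M\le4qg^2t$.

A pool with too few entries is taken whole.

The sets $A_i(t)$ increase with $t$. Ordinary pools with $M\le t$ lie inside $[t]$, and at most $3+\log_g(4q)$ other ordinary pools are used. Hence $|A_i(t)|\le st$ for
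$$s=\big\lceil1+D_1+D_0(3+\log_g(4q))\big\rceil.$$
List $A_i(1)$, then $A_i(2)\setminus A_i(1)$, and so on. This gives a nested schedule with $C_i(st)\supseteq A_i(t)$.

*A property of the orderings.* To each integer $1\le m\le d/16$, associate a pool $[M]$ and its rate $D$. If $g^2m\le d$, use the ordinary pool with $gm\le M<g^2m$. Otherwise use the last pool. In both cases $M\le g^2m$. The fraction $\phi=m/M$ is at most $1/g$ in the first case and at most $1/16$ in the second. Thus $z=\phi^{D/8}$ satisfies
$$z\le2^{-4g^2},\qquad z^{t_0}\le\frac1{2q}.$$

Let $T\subseteq[M]$ with $|T|\le m$. Call a pair $(i,t)$ with $t\ge t_0$ *bad for $T$* if $Dt<M$ and at least half of worker $i$'s first $Dt$ entries of this pool lie in $T$. A union bound over positions shows that this has probability at most
$$2^{Dt}\phi^{Dt/2}\le\phi^{Dt/4}=z^{2t}.$$

Say that $m$ *fails* if, for some such $T$, there are bad pairs $(i,t_i)$ with distinct workers and $\sum t_i\ge m/2$. By independence across workers,
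$$\Pr(m\text{ fails})\le2^Mz^{m/2}\Big(1+\sum_{t\ge t_0}z^t\Big)^q\le2^{g^2m}\,2^{-2g^2m}\,e.$$
These probabilities sum to less than one. Fix orderings for which no $m$ fails.

*Correctness.* Let $m=\min\{\mathrm{opt}(b),\lfloor d/16\rfloor\}\ge1$, with associated pool $[M]$. Let $T$ consist of the coordinates of $[M]$ lying in at least $v$ of the sets $A_i(b_i)$. Then $T\subseteq\mathcal B(sb)$. Suppose that $|T|<m$.

Call a worker *full* if $A_i(b_i)\supseteq[M]$. There are fewer than $v$ full workers, say $v-r$. By (★), the others have total budget at least $rm$.

Discard those with $b_i<m/(4q)$, losing at most $m/4$ of this total. Each remaining non-full worker uses the pool, since $M\le g^2m\le4qg^2b_i$. Since it is not full, it has $Db_i<M$. Discard also those for which $(i,b_i)$ is bad for $T$, losing less than $m/2$.

The workers left have total budget at least $rm/4$. Each places more than half of its first $Db_i$ pool entries outside $T$. Together they place more than
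$$Drm/8\ge g^2rm\ge rM$$
entries in $[M]\setminus T$. But each coordinate there belongs to at most $r-1$ non-full workers. This contradiction proves $|\mathcal B(sb)|\ge m$.

*Parameters.* For $t_0=1$, take $g=\max\{16,\lceil(\ln q)^{1/3}\rceil\}$. Then $s=O((\ln q/\ln\ln q)^2)$. For $t_0=\lceil\ln q\rceil$, take $g=16$. Then $s=O(\ln q)$. ∎

### S.8. Proof of Theorem 3

Condition on the past. Write $g=\nabla\mathcal L(w_k)$ and $u=v-f>2f$. Let $\mathcal B'$ be the set of coordinates with at least $u$ reports. Whatever the adversary does, $\mathcal B'\supseteq\mathcal B(b)$.

Let $Q_j=\{i:j\in C_i(b_i)\}$. For $i\in Q_j$, let $e_{ij}$ be worker $i$'s error before corruption. Suppose that $j\in\mathcal B'$ receives $h$ uncorrupted reports and $f'\le f$ corrupted ones.

At least half of these reports are at least as far from $g_j$ as the median. At least $(h-f')/2$ of those are uncorrupted. Moreover, $h+f'\ge u$ and $h\ge|Q_j|-f$, so $h-f'\ge\max(u,|Q_j|)-2f$. Consequently,
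$$\mathbf 1_{\{j\in\mathcal B'\}}(\mathrm{AG}_j-g_j)^2\le\frac2{\max(u,|Q_j|)-2f}\sum_{i\in Q_j}e_{ij}^2.$$
The right side does not depend on the adversary's action in this round. By Assumption 3, its expectation is at most $2u\sigma_j^2/(u-2f)=\Delta\sigma_j^2$.

Let $[g]_{\mathcal B'}$ be $g$ with the coordinates outside $\mathcal B'$ set to zero. Smoothness and $\gamma\le1/L$ give
$$\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac\gamma2\|[g]_{\mathcal B'}\|^2+\frac\gamma2\|\mathrm{AG}-[g]_{\mathcal B'}\|^2.$$
By Assumption 2 and the uniform relabelling, each coordinate belongs to $\mathcal B(b)$ with probability at least $\beta/d$. Taking full expectations,
$$\mathbb E\mathcal L(w_{k+1})\le\mathbb E\mathcal L(w_k)-\frac{\gamma\beta}{2d}\mathbb E\|\nabla\mathcal L(w_k)\|^2+\frac{\gamma\Delta U}2.$$

Summing over $k$ proves the first bound. For the second, substitute $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ and iterate. An informed server uses the assignment of Lemma 1, uniformly relabelled, and the same argument applies with $R=1$. ∎

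### S.9. Proof of Corollary 1

Under $\mathcal P_{v,t}$ we have $\mathrm{opt}(b)=at/v$, so $\bar m=t\rho_v$.

Consider a reference run with $w^*=0$ and no corruption. Given the history and the algorithm's coins, the coordinates that a worker would evaluate with budget $t$ form a fixed set of size at most $t$. Call a coordinate *exposed* if at least $f+1$ workers evaluate it in a single round of this run. By Lemma 2 with $h=f+1$ and $A=v-1$, the expected number exposed in $K$ rounds is at most
$$Kt(v-1)/f\le4Kt.$$

Now let $w^*=\pm e_J$, with $J$ and the sign uniform and independent. Use the same coins and profiles. In each round, if at most $f$ workers evaluate coordinate $J$, the adversary replaces their messages by those they would have sent for $w^*=0$.

Only the $J$-th partial derivative differs from the reference loss. Given the same instructions, a worker therefore behaves as in the reference run until it first evaluates $J$. If $J$ is not exposed, induction over rounds shows that the server receives exactly the reference messages.

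On that event, the output $\hat w$ does not depend on the sign. Its loss averaged over the sign is $(\|\hat w\|^2+1)/2\ge\mathcal L(0)$. Hence, for some $w^*$ in the family,
$$\mathbb E\mathcal L(\hat w)\ge(1-4Kt/d)\,\mathcal L(0).$$
Halving the loss requires $K\ge d/(8t)=d\rho_v/(8\bar m)$. The stated bound follows because $N+v-1=q$.

For the upper bounds, apply Theorem 3 with $w_1=0$, $L=\mu=\gamma=1$ and $U=0$. The loss is halved after $\lceil(dR/\bar m)\ln2\rceil$ rounds. Take $R=1$ for the informed server, and $R=9(1+\ln N)$ for the schedules of Theorem 1. ∎
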